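# A Short Convergence Proof for Time-Inhomogeneous Preconditioned Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin sampling from a density $p\propto\exp(-\Psi)$ can be preconditioned by a matrix that varies in time and space. Falk, Nagler, Habring and Pock proved that the tamed Euler scheme for these dynamics converges in the Wasserstein-2 distance. Their argument compares the scheme with the underlying diffusion and requires a separate analysis of each process. We give a shorter proof in which the diffusion does not appear. We smooth the law of the scheme with two Gaussians of different widths and show that a weighted sum of the two relative entropies satisfies a linear differential inequality. This proves the full theorem for every initial law with finite second moment. It also removes the square-summability condition on the step sizes and bounds the asymptotic bias at step size $h$ by $Ch^\gamma$ for every $\gamma\in(0,1/4)$.

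## 1 Introduction

Let $\pi$ be a probability distribution on $\mathbb R^d$ with density $p\propto\exp(-\Psi)$. Given symmetric positive definite matrices $B(t,x)$, one can sample from $\pi$ using the preconditioned Langevin stochastic differential equation (SDE)

$$
dX_t=b(t,X_t)\,dt+\sqrt2\,B^{1/2}(t,X_t)\,dW_t,\qquad b=-B\nabla\Psi+\operatorname{div}B, \tag{1}
$$

where $(\operatorname{div}B)_i=\sum_j\partial_{x_j}B_{ij}$. The drift $b$ need not be globally Lipschitz, so the discretization uses the tamed drift $b_h=b/(1+h|b|)$ of [5]. For step sizes $h_k>0$ and grid points $t_k=\sum_{\ell<k}h_\ell$, the algorithm returns the values $Y_{t_k}$ of the process

$$
dY_t=\hat b_t\,dt+\sqrt2\,\hat B_t^{1/2}\,dW_t,\qquad
\hat b_t=b_{h_k}(t_k,Y_{t_k}),\quad \hat B_t=B(t_k,Y_{t_k})\quad\text{for }t\in[t_k,t_{k+1}). \tag{2}
$$

The main theorem of Falk, Nagler, Habring and Pock [7, Theorem 3] has two parts. If $h_k\le1$, $\sum h_k=\infty$ and $\sum h_k^2<\infty$, the law of $Y_{t_k}$ converges to $\pi$ in the Wasserstein-2 distance $W_2$. If the step size is constant, the asymptotic error vanishes as the step size tends to zero.

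Their proof combines entropy decay for (1) with a finite-horizon bound on $\mathbb E|X_t-Y_t|^2$. It uses well-posedness of (1), existence of a density for its solution, escape-time estimates and moment bounds for both processes, regularity of $B^{1/2}$, and a uniform entropy bound for the iterates.

In this article we work with (2) alone. Suppose that $h_k\le h\le1$, and let $\xi,\zeta$ be standard Gaussian vectors, independent of each other and of the scheme. Set

$$
\sigma=h^{1/4},\qquad U_t=Y_t+\sigma^2\xi,\qquad V_t=U_t+\sigma\zeta. \tag{3}
$$

These variables serve only the analysis. Differentiating the relative entropy of $U_t$ gives the usual dissipation by the Fisher information, plus an error of order one. For $V_t$, the error is instead a small multiple of one plus the Fisher information of $U_t$. In a suitable weighted sum, the dissipation of $U_t$ absorbs this Fisher information, and the theorem follows.

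**Contributions**

- We prove [7, Theorem 3] from a moment bound for the scheme and two short entropy computations. The two functional inequalities we quote, Gaussian concentration and the Otto–Villani theorem, are also used in [7]. No result of [7] is assumed.
- The same proof gives an explicit order for the bias, allows all non-summable step sizes tending to zero, and covers every initial law with finite second moment, including point masses.

**Outline** Section 2 reviews earlier work. Section 3 states the assumptions, the two entropy inequalities and the convergence theorem. All proofs are given in Appendix A.

## 2 Related work

The closest work is [7], from which we take the problem and the notation. Our moment bound (Lemma 1) is a condensed form of the Lyapunov argument of Brosse, Durmus, Moulines and Sabanis [5], as adapted in [7, Sec. A.4].

**Discretizations with multiplicative noise** Pagès and Panloup [12] obtain long-time bounds in $W_1$ and total variation for the Euler scheme with autonomous Lipschitz coefficients. Li, Mo and Yang [10] treat a different tamed scheme in the same metrics, for autonomous equations whose diffusion coefficient has bounded first and second derivatives. Both works rely on derivative estimates for the diffusion semigroup. Li, Wang and Wang [9] use Malliavin calculus to bound the entropy error on finite horizons, for globally Lipschitz $C^3$ coefficients. These results have better rates than ours, but they do not cover the setting of [7].

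**Entropy methods** Differentiating the relative entropy along the interpolated scheme is the approach of Vempala and Wibisono [14] for additive noise. In [7, Sec. A.4], such a computation is used to show that the entropy of (2) stays bounded. Proposition 1 below is a smoothed counterpart of that estimate, in which we keep the dissipation term for later use.

**Gaussian smoothing** Bogachev, Röckner and Shaposhnikov [3, Theorem 2.1] bound the time-integrated Fisher information of Fokker–Planck solutions by Gaussian convolution and an order-one commutator estimate. The proof of Proposition 1 follows their idea. Commutator estimates for mollified equations go back to DiPerna and Lions [6], and Le Bris and Lions [8] combine them with the regularity supplied by the diffusion. We also use the identity of Stam and Blachman [1, 13] for the score of a sum of independent variables. To our knowledge, the new step is to combine the entropies at two smoothing scales in order to obtain a vanishing discretization bias.

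## 3 Theoretical results

### 3.1 Notation and preliminaries

We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\|A\|_r=(\mathbb E|A|^r)^{1/r}$, where matrices carry the operator norm. The set of probability measures with finite second moment is $\mathcal P_2(\mathbb R^d)$. The scheme starts from $Y_0\sim\mu_0$, independent of $W$, and $\hat\mu_t=\operatorname{law}(Y_t)$. For a probability measure $\nu$ with positive $C^1$ density $q$, the relative entropy and relative Fisher information are

$$
\operatorname{KL}(\nu|\pi)=\int q\log\frac qp\,dx,\qquad I(\nu|\pi)=\int q\,\Big|\nabla\log\frac qp\Big|^2dx.
$$

Let $N\sim\mathcal N(0,\mathrm I)$ and $\rho>0$. If a $C^1$ vector field $G$ and its derivative grow at most polynomially, integration by parts gives

$$
\mathbb E[\operatorname{div}G(x+\rho N)]=\rho^{-1}\,\mathbb E[G(x+\rho N)\cdot N]. \tag{4}
$$

If $F:\mathbb R^d\to\mathbb R$ is $\ell$-Lipschitz, Gaussian concentration [4, Theorem 5.5] states that

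$$
\mathbb E\,e^{F(N)}\le\exp\big(\mathbb EF(N)+\ell^2/2\big). \tag{5}
$$

Throughout, we fix $\gamma\in(0,1/4)$. Constants depend only on $d$, $\gamma$, $\Psi$ and the constants in the assumptions below, except that $C_r$ may also depend on $r$. In particular, they never depend on the time, the step sizes or the initial law. The values of $C$ and $C_r$ may change from line to line.

### 3.2 Main results

**Assumption 1.** There are $L,n,\beta_{\rm l},\beta_{\rm u},\kappa,R>0$ and $\delta\ge1/2$ such that the following hold for all $x,y\in\mathbb R^d$ and $s,t\ge0$.

1. $\Psi\in C^2(\mathbb R^d)$ and $|\nabla\Psi(x)-\nabla\Psi(y)|\le L(1+|x|^n+|y|^n)|x-y|$.
2. $B(t,x)$ is symmetric and $\beta_{\rm l}\mathrm I\preceq B(t,x)\preceq\beta_{\rm u}\mathrm I$.
3. $B(t,\cdot)$ is $C^1$, and each $F\in\{B,\operatorname{div}B\}$ satisfies
$$|F(t,x)-F(s,y)|\le L(1+|x|^n+|y|^n)\big(|x-y|+|t-s|^\delta\big).$$
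4. If $|x|\ge R$, then $x\cdot b(t,x)\le-\kappa|x||b(t,x)|$ and $|b(t,x)|\ge1$.

**Assumption 2.** The target satisfies a log-Sobolev inequality: for all locally Lipschitz $f\in L^2(\pi)$,

$$
\int f^2\log\frac{f^2}{\int f^2d\pi}\,d\pi\le C_{\rm LSI}\int|\nabla f|^2\,d\pi.
$$

For every $\nu$ with positive $C^1$ density $q$, Assumption 2 implies

$$
\operatorname{KL}(\nu|\pi)\le\frac{C_{\rm LSI}}4\,I(\nu|\pi),\qquad W_2^2(\nu,\pi)\le C_{\rm LSI}\operatorname{KL}(\nu|\pi). \tag{6}
$$

The first inequality is the case $f=\sqrt{q/p}$. The second is the Otto–Villani theorem [11], which holds for every absolutely continuous $\pi$ satisfying Assumption 2 [2].

**Remark 1.** These assumptions follow from those of [7].

1. Items 1, 3 and 4 are slightly weaker than their counterparts there, which require $\nabla\Psi$ to be globally Lipschitz, $B(t,\cdot)$ to be $C^2$, and $|b|$ to tend to infinity. Item 1 includes the extension in [7, Remark 1].
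2. The bounds in item 3 are stated in [7] for $s,t>0$. This makes no difference, since our proof discards the first step of the scheme.
3. The preconditioned log-Sobolev inequality of [7] has right-hand side $C_{\rm PLSI}(t)\int\nabla f\cdot B(t,\cdot)\nabla f\,d\pi$. At any single time $t$, it gives Assumption 2 with $C_{\rm LSI}=\beta_{\rm u}C_{\rm PLSI}(t)$.

In the next two propositions, Assumption 1 holds, $Y_0=y$ is deterministic, $h_k\le h\le1$ for all $k$, and $\sum h_k=\infty$. With $U_t,V_t$ as in (3), put

$$
H_U(t)=\operatorname{KL}(\operatorname{law}(U_t)|\pi),\qquad I_U(t)=I(\operatorname{law}(U_t)|\pi),
$$

and define $H_V,I_V$ likewise. Both entropies are finite and continuous, and they are $C^1$ between grid points (Lemma 3). The inequalities hold at all non-grid times $t\ge\tau$, where $\tau<\infty$ may depend on $y$ and the grid.

**Proposition 1** (Entropy inequality at the fine scale). *There is a constant $K$ such that*

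$$
H_U'\le-\frac{\beta_{\rm l}}2I_U+K. \tag{7}
$$

*Proof.* See Section A.1.1. ∎

The error in (7) is of order one because a coefficient mismatch of size $\sigma^2$ is divided by the smoothing width $\sigma^2$. At the coarse scale, the same mismatch is divided only by $\sigma$. The cost is a term involving $I_U$.

**Proposition 2** (Entropy inequality at the coarse scale). *There is a constant $K$ such that*

$$
H_V'\le-\frac{\beta_{\rm l}}2I_V+Kh^{2\gamma}(1+I_U). \tag{8}
$$

*Proof.* See Section A.1.2. ∎

Adding a small multiple of (7) to (8) gives the main result.

**Theorem 1** (Convergence of the discrete scheme). *Let Assumptions 1 and 2 hold and let $\gamma\in(0,1/4)$. There is a constant $C$ with the following property. If $\mu_0\in\mathcal P_2(\mathbb R^d)$, $h\in(0,1]$, $\sum_kh_k=\infty$, and $h_k\le h$ for all sufficiently large $k$, then*

$$
\limsup_{k\to\infty}W_2(\hat\mu_{t_k},\pi)\le Ch^\gamma. \tag{9}
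$$

*In particular, for every $\mu_0\in\mathcal P_2(\mathbb R^d)$:*

1. *If $\sum_kh_k=\infty$ and $h_k\to0$, then $W_2(\hat\mu_{t_k},\pi)\to0$. This includes all non-summable, square-summable step sizes.*
2. *If $\varepsilon>0$ and $h_k\equiv h<\min\{1,(\varepsilon/C)^{1/\gamma}\}$, then $\limsup_kW_2(\hat\mu_{t_k},\pi)<\varepsilon$.*

*Proof.* See Section A.1.3. ∎

**Remark 2.** The statement of [7, Theorem 3] leaves the condition on $\mu_0$ implicit, and its proof uses an exponential moment. The condition $\mu_0\in\mathcal P_2(\mathbb R^d)$ is necessary. Indeed, $\pi\in\mathcal P_2(\mathbb R^d)$ (see Section A.1.3), and every increment of the scheme is square integrable because $h|b_h|\le1$ and $B$ is bounded. So if $\mu_0\notin\mathcal P_2(\mathbb R^d)$, then $W_2(\hat\mu_{t_k},\pi)=\infty$ for all $k$.

## 4 Conclusion

Convergence of the tamed preconditioned Langevin scheme follows from one differential inequality for a weighted sum of two entropies. Only Gaussian convolutions are differentiated, so no regularity theory for Fokker–Planck equations is needed. The scheme is never compared with a second trajectory, so the local Lipschitz constants are handled by moment bounds, without stopping times.

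### 4.1 Limitations and future research

We do not expect the range $\gamma<1/4$ to be optimal, and we have not tracked how the constants depend on the dimension. The proof uses worst-case eigenvalue bounds on $B$, so it does not measure the gain from a well-chosen preconditioner. The intermediate results on the diffusion and its pathwise approximation [7, Theorems 1 and 2] are neither used nor reproved here.

## A Postponed proofs

Section A.1 proves the two propositions and the theorem. It uses three helper results, proved independently afterward: a moment bound (Lemma 1), estimates on the coefficients (Lemma 2), and the formula for the derivative of a smoothed entropy (Lemma 3).

We first record a consequence of Assumption 1. By item 3, the spatial derivatives of $B$ are bounded by $C\langle x\rangle^n$. Hence, for some $m$, each $F\in\{\nabla\Psi,B,\operatorname{div}B\}$ satisfies

$$
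|F(t,x)|\le C\langle x\rangle^m,\qquad
|F(t,x)-F(s,x')|\le C\big(\langle x\rangle+\langle x'\rangle\big)^m\big(|x-x'|+|t-s|^{1/2}\big) \tag{10}
$$

whenever $|t-s|\le1$. Bounds of this form are preserved by sums and products, so (10) also holds for $F=b$ after increasing $m$.

### A.1 Discretization analysis

In the proofs of the propositions, we fix a non-grid time $t\ge\tau$, with $\tau$ from Lemma 2, and omit it from the notation. For example, $B(U)$ means $B(t,U_t)$. Let $u,v$ be the densities of $U,V$, and set

$$
f=\log\frac up,\qquad g=\log\frac vp,\qquad S=\nabla f(U),\qquad T=\nabla g(V).
$$

Thus $I_U=\|S\|_2^2$ and $I_V=\|T\|_2^2$. Differentiating the Gaussian kernel in the convolution defining $u$ gives $\nabla\log u(U)=-\sigma^{-2}\mathbb E[\xi\mid U]$. Differentiating $v(x)=\mathbb E\,u(x-\sigma\zeta)$ gives $\nabla\log v(V)=\mathbb E[\nabla\log u(U)\mid V]$. Therefore

$$
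S=\mathbb E\big[\nabla\Psi(U)-\sigma^{-2}\xi\,\big|\,U\big],\qquad
T=\mathbb E\big[S+\nabla\Psi(V)-\nabla\Psi(U)\,\big|\,V\big]. \tag{11}
$$

By Lemma 3, $f$, $g$ and their first two derivatives grow at most polynomially. This justifies all expectations and all uses of (4) below.

#### A.1.1 Proof of Proposition 1

Lemma 3, followed by (4) in the variable $\xi$, gives

$$
H_U'=\mathbb E\big[\hat b\cdot S+\operatorname{tr}(\hat B\nabla^2f(U))\big]
=\mathbb E\big[S\cdot(\hat b+\sigma^{-2}\hat B\xi)\big].
$$

By ellipticity and the first identity in (11),

$$
\beta_{\rm l}I_U\le\mathbb E[S\cdot B(U)S]=\mathbb E\big[S\cdot B(U)(\nabla\Psi(U)-\sigma^{-2}\xi)\big].
$$

Adding these relations and using Lemma 2, we obtain

$$
H_U'+\beta_{\rm l}I_U\le\Big(\|\hat b\|_2+\beta_{\rm u}\|\nabla\Psi(U)\|_2+\sigma^{-2}\|\hat B-B(U)\|_4\|\xi\|_4\Big)\sqrt{I_U}\le C\sqrt{I_U}.
$$

Young's inequality yields (7). ∎

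#### A.1.2 Proof of Proposition 2

Lemma 3 with $\rho^2=\sigma^4+\sigma^2$ gives $H_V'=\mathbb E[\hat b\cdot T+\operatorname{tr}(\hat B\nabla^2g(V))]$. We first replace $\hat b,\hat B$ by $b(U),B(U)$. Since $\zeta$ is independent of $(U,\hat B)$, applying (4) in the variable $\zeta$ shows that the error of this replacement is

$$
\mathbb E\Big[T\cdot\Big(\hat b-b(U)+\sigma^{-1}(\hat B-B(U))\zeta\Big)\Big].
$$

Both coefficient differences are of order $\sigma^2$ by Lemma 2. Hence

$$
H_V'\le\mathbb E\big[b(U)\cdot T+\operatorname{tr}(B(U)\nabla^2g(V))\big]+C\sigma\sqrt{I_V}. \tag{12}
$$

Next, apply (4) in the variable $\xi$ to the field $G(x)=B(x)\nabla g(x+\sigma\zeta)$. Its divergence at $U$ is $\operatorname{div}B(U)\cdot T+\operatorname{tr}(B(U)\nabla^2g(V))$. Since $b=-B\nabla\Psi+\operatorname{div}B$, the expectation in (12) equals

$$
\mathbb E\big[T\cdot B(U)(\sigma^{-2}\xi-\nabla\Psi(U))\big]=-\mathbb E[T\cdot B(U)S]. \tag{13}
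$$

The last equality follows from (11), because $T$ is a function of $(U,\zeta)$ and $\mathbb E[\xi\mid U,\zeta]=\mathbb E[\xi\mid U]$.

Ellipticity, the second identity in (11), and Lemma 2 give

$$
\beta_{\rm l}I_V\le\mathbb E[T\cdot B(V)T]\le\mathbb E[T\cdot B(V)S]+C\sigma\sqrt{I_V}. \tag{14}
$$

Combining (12)–(14), we arrive at

$$
H_V'+\beta_{\rm l}I_V\le\Big(C\sigma+\big\|(B(V)-B(U))S\big\|_2\Big)\sqrt{I_V}. \tag{15}
$$

It remains to bound the product. Put $\theta=\frac12-2\gamma\in(0,\frac12)$. By (11) and Lemma 2, $\|S\|_4\le C\sigma^{-2}$. Hölder's inequality, with $\frac\theta4+\frac\theta4+\frac{1-\theta}2=\frac12$, and Lemma 2 then give

$$
\big\|(B(V)-B(U))S\big\|_2\le\|B(V)-B(U)\|_{4/\theta}\,\|S\|_4^{\theta}\,\|S\|_2^{1-\theta}\le C\sigma^{1-2\theta}\big(1+\sqrt{I_U}\big).
$$

Since $\sigma\le\sigma^{1-2\theta}=h^\gamma$, the right-hand side of (15) is at most $Ch^\gamma(1+\sqrt{I_U})\sqrt{I_V}$. Young's inequality yields (8). ∎

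#### A.1.3 Proof of Theorem 1

Suppose first that $Y_0=y$ and $h_k\le h$ for all $k$. Take the same $K$ in (7) and (8), and define

$$
\Phi=H_V+\eta H_U,\qquad \eta=4Kh^{2\gamma}/\beta_{\rm l}.
$$

At non-grid times $t\ge\tau$, the two propositions and the first inequality in (6) give

$$
\Phi'\le-\frac{\beta_{\rm l}}4\,(I_V+\eta I_U)+Ch^{2\gamma}\le-\frac{\beta_{\rm l}}{C_{\rm LSI}}\,\Phi+Ch^{2\gamma}.
$$

The function $\Phi$ is finite, continuous and piecewise $C^1$, so $\limsup_{t\to\infty}\Phi(t)\le Ch^{2\gamma}$. By the second inequality in (6),

$$
W_2(\hat\mu_t,\pi)\le\|Y_t-V_t\|_2+\sqrt{C_{\rm LSI}H_V(t)}\le2\sqrt d\,h^{1/4}+\sqrt{C_{\rm LSI}\Phi(t)}.
$$

This proves (9) with a constant independent of $y$. Since $\hat\mu_t\in\mathcal P_2(\mathbb R^d)$, it also shows that $\pi\in\mathcal P_2(\mathbb R^d)$.

In the general case, choose $k_0\ge1$ such that $h_k\le h$ for $k\ge k_0$. The increments of the scheme are square integrable, so $\hat\mu_{t_{k_0}}\in\mathcal P_2(\mathbb R^d)$. A forward time shift preserves the assumptions and their constants. Restarting at $t_{k_0}$, we may therefore assume that $h_k\le h$ for all $k$.

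Let $\hat\mu_t^y$ be the law of the scheme started at $y$. Lemma 1 gives $W_2^2(\hat\mu^y_{t_k},\pi)\le C\langle y\rangle^2$ for all $k$, and this bound is $\mu_0$-integrable. By convexity of $W_2^2$ under mixtures [15, Theorem 4.8] and the reverse Fatou lemma,

$$
\limsup_kW_2^2(\hat\mu_{t_k},\pi)\le\limsup_k\int W_2^2(\hat\mu^y_{t_k},\pi)\,d\mu_0(y)\le\int\limsup_kW_2^2(\hat\mu^y_{t_k},\pi)\,d\mu_0(y)\le Ch^{2\gamma}.
$$

This is (9). Item 2 is immediate. Item 1 follows because, when $h_k\to0$, the bound (9) applies to every $h\in(0,1]$. ∎

### A.2 Drift condition and moment bounds

**Lemma 1.** *Under Assumption 1, there are constants $a,\lambda,M>0$ such that, whenever $Y_0=y$ and all $h_k\le1$,*

$$
\mathbb E\,e^{a\langle Y_{t_k}\rangle}\le e^{a\langle y\rangle-\lambda t_k}+M,\qquad \mathbb E|Y_{t_k}|^2\le C\langle y\rangle^2\qquad\text{for all }k.
$$

*Proof.* We follow the method of [5]. Consider one step of size $h\le1$ from $x$, namely $Y'=x+hb_h+\sqrt{2h}\,B^{1/2}N$, with coefficients evaluated at $(t,x)$. We always have $h|b_h|\le1$ and $|b_h|\le|b|$. If $|x|\ge\max\{R,1/\kappa\}$, item 4 of Assumption 1 gives $|b_h|\ge1/2$ and

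$$
2x\cdot b_h+h|b_h|^2\le(1-2\kappa|x|)\,|b_h|\le-\kappa|x|/2.
$$

For the remaining $x$, the left-hand side is bounded by a constant, by (10). Thus, for all $x$,

$$
\mathbb E\langle Y'\rangle\le\frac{\langle x\rangle^2+\mathbb E\langle Y'\rangle^2}{2\langle x\rangle}
=\langle x\rangle+h\,\frac{2x\cdot b_h+h|b_h|^2+2\operatorname{tr}B}{2\langle x\rangle}
\le\langle x\rangle+h\Big(\frac C{\langle x\rangle}-\frac\kappa4\Big).
$$

As a function of $N$, $\langle Y'\rangle$ is $\sqrt{2h\beta_{\rm u}}$-Lipschitz. With $a=\kappa/(8\beta_{\rm u})$ and $\lambda=a\kappa/16$, inequality (5) yields

$$
\mathbb E\,e^{a\langle Y'\rangle}\le e^{a\langle x\rangle}\exp\Big(h\Big(\frac C{\langle x\rangle}-2\lambda\Big)\Big).
$$

If $\langle x\rangle\ge C/\lambda$, the right-hand side is at most $e^{-\lambda h}e^{a\langle x\rangle}$. Otherwise it exceeds this quantity by at most a constant times $h$. Since $h\le1$, there is therefore a constant $M$ such that, for all $x$,

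$$
\mathbb E\,e^{a\langle Y'\rangle}\le e^{-\lambda h}e^{a\langle x\rangle}+M(1-e^{-\lambda h}).
$$

Iteration proves the first claim. The function $s\mapsto(1+\log s)^2$ is increasing and concave on $[1,\infty)$, so Jensen's inequality gives

$$
a^2\,\mathbb E|Y_{t_k}|^2\le\big(1+\log(e^{a\langle y\rangle}+M)\big)^2\le C\langle y\rangle^2. \qquad ∎
$$

### A.3 Auxiliary results

Both lemmas are stated in the setting of Propositions 1 and 2.

**Lemma 2** (Coefficient estimates). *Let $\tau$ be a grid point with $\lambda\tau\ge a\langle y\rangle$. For all $t\ge\tau$ and $r\in[1,\infty)$,*

$$
\begin{aligned}
\|\hat b_t\|_r+\|\nabla\Psi(U_t)\|_r&\le C_r,\\
\|\hat b_t-b(t,U_t)\|_r+\|\hat B_t-B(t,U_t)\|_r&\le C_r\,\sigma^2,\\
\|\nabla\Psi(V_t)-\nabla\Psi(U_t)\|_r+\|B(t,V_t)-B(t,U_t)\|_r&\le C_r\,\sigma.
\end{aligned}
$$

*Proof.* Let $t\in[t_k,t_{k+1})$. By Lemma 1, $\mathbb E\,e^{a\langle Y_{t_k}\rangle}\le1+M$. Hence $\|Y_{t_k}\|_r\le C_r$ for every $r$, and $\|\hat b_t\|_r\le C_r$ by (10). Moreover, $t-t_k\le\sigma^4$ and

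$$
U_t-Y_{t_k}=(t-t_k)\hat b_t+\sqrt2\,\hat B_t^{1/2}(W_t-W_{t_k})+\sigma^2\xi,\qquad V_t-U_t=\sigma\zeta.
$$

Therefore $\|U_t-Y_{t_k}\|_r\le C_r\sigma^2$ and $\|V_t-U_t\|_r\le C_r\sigma$. In particular, $\|U_t\|_r+\|V_t\|_r\le C_r$. All claims now follow from (10), the Cauchy–Schwarz inequality, and the taming bound $|b_{h_k}-b|\le h_k|b|^2\le\sigma^4|b|^2$. ∎

**Lemma 3** (Derivative of a smoothed entropy). *Let $\rho>0$ and let $N\sim\mathcal N(0,\mathrm I)$ be independent of $W$. Let $q_t$ be the density of $Z_t=Y_t+\rho N$ and put $\phi_t=\log(q_t/p)$. Then $\phi_t$ is $C^2$, and $\phi_t,\nabla\phi_t,\nabla^2\phi_t$ grow at most polynomially. The entropy $H(t)=\int q_t\phi_t\,dx$ is finite and is $C^1$ on each interval $[t_k,t_{k+1}]$. At non-grid times,*

$$
H'(t)=\mathbb E\big[\hat b_t\cdot\nabla\phi_t(Z_t)+\operatorname{tr}(\hat B_t\nabla^2\phi_t(Z_t))\big].
$$

*Proof.* Fix an interval $[t_k,t_{k+1}]$. Its frozen coefficients $\hat b,\hat B$ are bounded random variables, and every moment of $Y_t$ is bounded on it. The $O$-bounds below are uniform on this interval. They serve only to justify the calculus and may depend on $k$, $y$, $\rho$ and the step sizes.

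Let $w$ be the density of $\rho N$. Then $q_t(x)=\mathbb E\,w(x-Y_t)$ is positive and smooth in $x$, with

$$
\frac{\nabla q_t}{q_t}(x)=-\rho^{-1}\mathbb E[N\mid Z_t=x],\qquad
\frac{\nabla^2q_t}{q_t}(x)=\rho^{-2}\mathbb E[NN^\top-\mathrm I\mid Z_t=x].
$$

Two applications of Jensen's inequality give

$$
\tfrac12\mathbb E\big[|N|^2\,\big|\,Z_t=x\big]\le\log\mathbb E\big[e^{|N|^2/2}\,\big|\,Z_t=x\big]=\log\frac{w(0)}{q_t(x)}\le\frac{\mathbb E|x-Y_t|^2}{2\rho^2}.
$$

Thus $\log q_t$ and its first two derivatives are $O(\langle x\rangle^2)$. Together with item 1 of Assumption 1, this proves the growth claim.

Itô's formula, applied to $w(x-Y_t)$, gives

$$
\partial_tq_t(x)=\mathbb E\big[-\hat b\cdot\nabla w(x-Y_t)+\operatorname{tr}(\hat B\nabla^2w(x-Y_t))\big], \tag{16}
$$

which is continuous in $t$ on the interval. Since $\langle x\rangle\le2\langle x-Y_t\rangle\langle Y_t\rangle$, both $q_t$ and $\partial_tq_t$ are $O(\langle x\rangle^{-r})$ for every $r$. By dominated convergence, $H$ is finite and $C^1$ on the interval, with

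$$
H'(t)=\int(1+\phi_t)\,\partial_tq_t\,dx.
$$

Insert (16), apply Fubini's theorem, and integrate by parts in $x$ to move the derivatives from $w$ to $\phi_t$. This gives the stated formula. ∎
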